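# 3-D Generic Local Localizability with Mixed Relative Position, Bearing and Angle Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the localizability of 3-D networks in which the nodes have no common orientation and each node measures local relative positions, local bearings, or angles. The sensing graph is undirected, the positions are generic, each free node has at least two neighbors, and each anchor knows its position and the global bearings of its neighbors. For every such graph and every assignment of the three sensor types, the number of degrees of freedom is shown to equal an explicit maximum over partitions of the nodes. This gives a necessary and sufficient graph condition, decidable in deterministic polynomial time, for the measurements to determine the positions up to finitely many choices. A sufficient graph condition for uniqueness follows. When all nodes measure relative positions, the underlying formula is the three-dimensional molecular theorem of Katoh and Tanigawa for simple graphs, of which the argument gives a new proof. Nodes that measure only distances or only ratios of distances are not covered.

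## I. Introduction

Network localization asks for the positions of the free nodes, given the anchor nodes and measurements between neighbors. Before an algorithm is chosen, one needs to know whether the measurements determine the positions at all. The most useful answer is a graph condition, which involves only the links and the sensor types and can be checked before deployment.

Exact graph conditions in three dimensions are known for several kinds of identical sensors. For bearings in a common frame, they follow from Whiteley's theorem on parallel redrawings [2]; see also [3]. For distances, recent preprints give a characterization and a deterministic algorithm [4], [5]. For relative positions in unknown local frames, each node acts as a rigid body, and each link as a hinge through its two end nodes. The count for this model is the molecular conjecture of Tay and Whiteley [6], proved by Katoh and Tanigawa [7]; its rank form is treated in [8]. Bearings in unknown frames, and their relation to angles, are studied in [9], [10].

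Less is known when the sensors differ. Planar mixtures are considered in [11], [12]. Fang, Li and Xie [1] introduced a 3-D model with five sensor types and no common frame, and designed a linear distributed algorithm for it. They require every free node to belong to a clique of five nodes. Their localizability test is a rank condition on a matrix built from these cliques, so it does not say which mixed networks are localizable.

This paper answers that question, for generic local localizability, for the three types in [1] that sense directions. Call a link *ranged* if its length is measured. For a node set $Y$, let $\varphi(Y)$ be the number of degrees of freedom that the subnetwork on $Y$ would have if its nodes shared a known frame, with pairs of anchors treated as ranged links. This number is itself given by a count. We prove that the anchored network has exactly

$$
\max_{\mathcal P}\Big[\sum_{Y\in\mathcal P}\big(\varphi(Y)+3\big)-4c(\mathcal P)-5h(\mathcal P)\Big]-6 \tag{1}
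$$

degrees of freedom. Here $\mathcal P$ runs over the partitions of the nodes with all anchors in one part, and $c(\mathcal P)$ and $h(\mathcal P)$ count the unranged and ranged links between different parts.

The difficulty is that all joint axes at a node pass through that node, so results on generically placed joints do not apply. The key step shows that a link about which the frames can turn carries no force in any self-stress. Its proof is self-contained and does not use the molecular theorem.

Section II introduces the linear model, and Section III states the problem. The counting formula and the localizability conditions are proved in Section IV. Section V gives examples, and Section VI concludes.

## II. Preliminaries of Linkage Rigidity Theory

### A. Notations

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite and simple, and $n=|\mathcal V|$. Node $i$ has position $p_i\in\mathbb R^3$, and $e_{ij}=p_j-p_i$. The set of edges inside $Y\subseteq\mathcal V$ is $\mathcal E[Y]$. The number of nodes covered by an edge set $F$ is $\nu(F)$. A *homothety* of *ratio* $t$ is a map $z\mapsto c+tz$ of $\mathbb R^3$, where $t=0$ is allowed.

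The configuration $p$ is always *generic*: its coordinates are algebraically independent over $\mathbb Q$. Two standard facts will be used.

- **(G1)** The kernel and image of a matrix over $\mathbb Q(p)$ have bases of rational functions that remain bases near $p$. Hence their dimensions, and the linear identities over $\mathbb Q(p)$ that they satisfy, persist near $p$. Each of their vectors extends to a smooth family.
- **(G2)** If $\Phi_\varepsilon$ is a smooth family of linear maps of constant rank, then its derivative at $0$ sends $\ker\Phi_0$ into $\operatorname{im}\Phi_0$. This follows by differentiating $\Phi_\varepsilon x_\varepsilon=0$.

### B. Rotation Constraint and Gap Constraint

**Definition 1.** A *linkage* is a graph with a generic configuration in which each edge, called a *link*, is either *turning* or *locked* and has an *order* $\kappa_{ij}\in\{0,2,3\}$. For these three orders put $U_{ij}=\mathbb R^3$, $\mathbb Re_{ij}$ and $\{0\}$, respectively. A link of positive order is *loaded*.

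Give node $i$ an angular velocity $\omega_i$ and a velocity $u_i$, and write $T_i(z)=u_i+\omega_i\times(z-p_i)$. The *rotation constraint* of a link $ij$ is

$$
\omega_j-\omega_i\in\mathbb Re_{ij}\ \text{ if it is turning},\qquad \omega_j=\omega_i\ \text{ if it is locked}. \tag{2}
$$

Let $K$ be the space of solutions of (2). A *state* is a pair $(\omega,u)$ with $\omega\in K$. Its *gap* on a link is $g_{ij}=u_j-T_i(p_j)$, and (2) gives $g_{ji}=-g_{ij}$. The *gap constraint* is

$$
g_{ij}\in U_{ij}. \tag{3}
$$

A *motion* is a state that satisfies (3) on every link. The motions form a space $\mathcal M$. It contains the six-dimensional space of Euclidean motions, for which all $T_i$ coincide. A turning link of order 3 is a hinge, and one of order 2 is a cylindrical joint. Links of order 0 are needed for the induction.

**Definition 2.** A link $\ell=ij$ is *active* if $\omega_i\ne\omega_j$ for some motion. Let

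$$
S_\ell=U_\ell+\{g_\ell(\omega,u): (\omega,u)\text{ is a state satisfying (3) on all other links}\}.
$$

The link is *slack* if $S_\ell=\mathbb R^3$.

A *flow* assigns forces $f_{ij}=-f_{ji}\in U_{ij}^\perp$ to the links, with $\sum_jf_{ij}=0$ at every node. For a flow $f$, the number

$$
\beta(\omega,f)=\sum_\ell f_\ell^Tg_\ell(\omega,u)
$$

does not depend on $u$. It vanishes when $(\omega,u)$ is a motion. A *stress* is a flow with $\beta(\omega,f)=0$ for all $\omega\in K$. The stresses form the annihilator of the image of the gap map from states to $\bigoplus_\ell\mathbb R^3/U_\ell$. Therefore

$$
S_\ell^\perp=\{f_\ell: f\text{ is a stress}\}. \tag{4}
$$

### C. Classes and Blocks

For a motion and a link $\ell=ij$, let $h_\ell$ be the homothety sending $p_i,p_j$ to $\omega_i,\omega_j$. It exists by (2) and depends linearly on the motion. The relations $\omega_i=\omega_k$ and $\omega_k=h_\ell(p_k)$ are finitely many linear conditions. Fix a motion $(\omega^*,u^*)$ that satisfies only those that all motions satisfy, and call it the *typical motion*.

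The *classes* are the level sets of $i\mapsto\omega_i^*$. The *block* of an active link $\ell$ is

$$
X=\{k:\omega_k^*=h_\ell^*(p_k)\},
$$

where $h_\ell^*$ is the homothety of the typical motion. Its ratio is denoted by $\theta_X$, and $\theta_X\neq0$. The following properties are immediate.

- A block meets each class in at most one node.
- Distinct blocks share at most one node, and they are disjoint if their ratios are equal.
- A link between different classes is active and lies in exactly one block.

To *saturate* the linkage, add a link of order 0 on every unlinked pair inside a class or a block. Declare all links inside classes locked, and the new links inside blocks turning. Saturation preserves the motions, classes, blocks and loaded links. It can only shrink $K$ and the spaces $S_\ell$. The rotation constraints on a noncollinear triangle force its three ratios to agree. Hence, after saturation, $K$ consists of the vectors $\omega$ that are constant on each class and are a homothetic image of $p$ on each block.

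Let $D_X$ be the quotient of $(\mathbb R^3)^X$ by the homothetic images of $p|_X$, so $\dim D_X=3|X|-4$. Let $\pi:(\mathbb R^3)^{\mathcal V}\to\bigoplus_XD_X$ be the natural map.

**Lemma 1.** *The restriction of $\pi$ to the vectors that are constant on each class is onto. In particular, a saturated linkage with $r$ classes has*

$$
\dim K=3r-\sum_X(3|X|-4). \tag{5}
$$

*Proof.* By (G1), the typical motion extends to nearby configurations. It stays constant on each class and keeps the form $\omega_k^*=c_X+\theta_Xp_k$ on each block. Differentiating in any direction $\dot p$ gives

$$
\pi(\dot\omega^*)=\Theta\,\pi(\dot p), \tag{6}
$$

where $\Theta$ multiplies $D_X$ by $\theta_X$. Thus the image of $\pi$ is invariant under $\Theta$, so it is the sum of its projections to the eigenspaces of $\Theta$. Blocks of equal ratio are disjoint, so each projection is the whole eigenspace. Hence $\pi$ is onto. Since $\Theta$ is invertible and $\dot\omega^*$ is constant on each class, (6) proves the claim. ∎

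For $A\subseteq\mathcal E$, let $b(A)$ be the rank of the common-frame equations

$$
v_j-v_i\in U_{ij},\qquad ij\in A, \tag{7}
$$

and put $\varphi(Y)=3|Y|-b(\mathcal E[Y])$. The next lemma is a routine extension of Whiteley's theorem [2], which is the case where all links have order 2.

**Lemma 2.** *Let $\chi(F)=1$ if $F$ contains a link of order 3, and $\chi(F)=0$ otherwise. Then*

$$
b(A)=\min\sum_j\big(3\nu(F_j)-4+\chi(F_j)\big), \tag{8}
$$

*where the minimum is over the partitions of the loaded links of $A$ into nonempty sets $F_j$.*

*Proof.* The equations of $F_j$ involve $3\nu(F_j)$ unknowns. Translations solve them, and so does $v=p$ if $\chi(F_j)=0$. This bounds $b(A)$ from above.

Conversely, (7) is the system (2) of an auxiliary linkage on the loaded links of $A$. In it, the links formerly of order 3 are locked, the others are turning, and all orders are 0. Every element of its space $K$ belongs to a motion, so saturation does not change $K$. By (5),

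$$
b(A)=\sum_{\text{classes }Y}(3|Y|-3)+\sum_{\text{blocks }X}(3|X|-4).
$$

Each loaded link of $A$ lies inside a class or a block, and those of order 3 lie inside classes. The resulting partition attains (8). ∎

## III. Problem Statement

Consider a static network $(\mathcal G,p)$ with a nonempty anchor set $\mathcal V_a$. Node $i$ has a local frame with orientation $Q_i\in SO(3)$, which is unknown if $i$ is free. There are three categories of nodes.

1. A node $i\in\mathcal R$ measures the relative position $Q_i^Te_{ij}$ of each neighbor $j$.
2. A node $i\in\mathcal B$ measures the bearing $Q_i^Te_{ij}/\|e_{ij}\|$ of each neighbor $j$.
3. A node $i\in\mathcal A$ measures the angle between $e_{ij}$ and $e_{ik}$ for all neighbors $j,k$.

Every link with an end in $\mathcal R$ is ranged. The results also allow any further links to be ranged.

**Assumption 1.** The configuration is generic. Each free node has at least two neighbors. Each anchor knows its position and the global bearings of its neighbors.

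*Remark 1.* In [1], each anchor has two anchor neighbors. Their positions give it the global bearings required here. For an angle anchor this holds up to a reflection, which does not affect local localizability.

Two families of unit vectors have the same mutual angles exactly when an orthogonal map sends one to the other. So a configuration $q$ reproduces the data exactly when there are $A_i\in O(3)$, of determinant 1 for $i\in\mathcal R\cup\mathcal B$, such that

$$
q_j-q_i=\lambda_{ij}A_ie_{ij},\quad \lambda_{ij}>0, \tag{9}
$$

for every node $i$ and neighbor $j$, with $\lambda_{ij}=1$ on ranged links and $(q_i,A_i)=(p_i,I)$ at anchors. Call $(q,A)$ a *solution*. The network is *locally localizable* if $p$ is isolated among the configurations of solutions. It is *uniquely localizable* if $p$ is the only one.

**Problem 1.** Decide from the graph, the anchor set and the sensor types whether the network is locally localizable.

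The *linkage of the network* is formed as follows. Every pair of anchors is a locked link of order 3. Every other edge of $\mathcal G$ is a turning link, of order 3 if it is ranged and of order 2 otherwise.

## IV. Localizability with Mixed Direction Measurements

### A. A Polynomial Lemma

The following lemma will be used to eliminate a node with two loaded links.

Let $\mathbb F\subseteq\mathbb R$ be a field, and let $z\in\mathbb R^3$ have coordinates algebraically independent over $\mathbb F$. Let vectors $d\ne0$ and $\tau_0$ and a subspace $W\subseteq\mathbb R^3$ be defined over $\mathbb F$. For $J\subseteq\{1,2\}$ and $\zeta\in\mathbb R^3$, put

$$
n_1(\zeta)=\zeta,\qquad n_2(\zeta)=\tau_0+d\times\zeta,\qquad S(\zeta)=W+\operatorname{span}\{n_j(\zeta):j\in J\}. \tag{10}
$$

**Lemma 3.** *Suppose that $S(z)$ is neither $\mathbb R^3$ nor $d^\perp$.*

*(a) If $2\notin J$, then $n_2(z)\notin S(z)$.*

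*(b) Let $m(\zeta)=\tau(\zeta)+t(\zeta)\,d\times\zeta$, where $\tau$ and $t$ are affine over $\mathbb F$, and $t=0$ if $2\in J$. If $m(z)\in S(z)$, then $t$ is constant, and there are constants $\alpha_j$ such that $m-\sum_{j\in J}\alpha_jn_j$ takes all its values in $W$.*

*Proof.* Any polynomial relation over $\mathbb F$ that holds at $z$ holds identically. Let $N=n_1\times n_2$. In orthonormal coordinates with $d$ along the third axis, the quadratic part of $N$ is a nonzero multiple of

$$
(-\zeta_1\zeta_3,\ -\zeta_2\zeta_3,\ \zeta_1^2+\zeta_2^2).
$$

These forms are linearly independent and have no common factor. The same is therefore true of the components of $N$. If $S(z)$ contains both $n_1(z)$ and $n_2(z)$, it is the plane $N(z)^\perp$, and linear independence forces $W=0$.

(a) Suppose $n_2(z)\in S(z)$. If $J=\emptyset$, then $W\supseteq d^\perp$, which is excluded. If $J=\{1\}$, then $W=0$ as just shown. But the line $\mathbb Rz$ does not contain $n_2(z)$.

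(b) We use the following consequence of unique factorization. Suppose the components of a polynomial vector have no common factor, and a rational multiple of it is a polynomial vector of no greater degree. Then the multiplier is constant.

If $J=\emptyset$, choose $w\perp W$ over $\mathbb F$ with $w\times d\ne0$. The quadratic part of $w^Tm=0$ shows that $t$ is constant.

If $J=\{1\}$, then $\dim W\le1$. Choose $w\neq0$ over $\mathbb F$ with $W\subseteq\mathbb Rw$. Then $(w\times\zeta)^Tm(\zeta)=0$. The cubic part of the left side is the linear part of $t$ times the quadratic part of $w^TN$. Hence $t$ is constant and $m$ is affine. Modulo $W$, the vector $m$ is a rational multiple of $n_1$, which has two linearly independent components. The multiplier is therefore constant.

If $J=\{2\}$, then $n_2$ has two linearly independent components modulo $W$. Otherwise $S(z)$ would contain every value of $n_2$, and hence $d^\perp$. The conclusion follows as in the previous case.

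If $J=\{1,2\}$, then $W=0$ and $m=\alpha_1n_1+\alpha_2n_2$ with rational $\alpha_j$. The vectors $\alpha_1N=m\times n_2$ and $\alpha_2N=n_1\times m$ have degree at most 2. So both $\alpha_j$ are constant. ∎

### B. Active Links Are Slack

**Theorem 1.** *In a linkage with generic positions, every active link is slack.*

*Proof.* Take a counterexample $\mathcal L$ with the fewest nodes and, subject to this, the fewest loaded links. We may assume that it is saturated. Let $r\ge2$ be its number of classes.

For a block $X$, let $F_X$ be the set of loaded links inside it. For $x\in X$, put

$$
w(x,X)=\max\{1,\deg_{F_X}(x)\}.
$$

The *weight* of a class is the sum of $w(x,X)$ over its nodes $x$ and the blocks $X\ni x$. A class of weight at most 2 is *light*. We bound the total weight, describe the light classes, and then show that they are too few to meet the bound.

**Step 1: the total weight is at most $3r-\dim K+2$.**

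Let $X$ be a block with $F_X\ne\emptyset$, and let $Z$ be the set of nodes covered by $F_X$. Form a complete linkage on $Z$ with all links turning. Give order 2 to the links of $F_X$ and order 0 to the others. The typical motion restricts to it and makes all its links active.

Suppose $Z\ne\mathcal V$. By minimality all these links are slack, so the $2|F_X|$ gap equations are independent. The states form a space of dimension $3|Z|+4$. There are at least eight independent motions: six Euclidean motions, the dilation $(0,p)$, and the typical motion. Hence $2|F_X|\le3|Z|-4$, and

$$
\sum_{x\in X}w(x,X)=2|F_X|+|X\setminus Z|\le3|X|-4. \tag{11}
$$

The bound also holds if $F_X=\emptyset$, because $|X|\ge2$.

If $Z=\mathcal V$, then $X$ is the only block. Lower one link of $F_X$ to order 0 before using minimality. This gives (11) with 2 added on the right. Summing over the blocks and using (5) completes the step.

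**Step 2: exactly two loaded links leave a light class, and they are not slack.**

Let $Y$ be light, and put $\mathcal L'=\mathcal L-Y$. The class $Y$ meets at most two blocks, and at most two loaded links leave it. We claim that every state of $\mathcal L'$, after adding a suitable motion of $\mathcal L'$, extends to a state of $\mathcal L$ in which $Y$ moves rigidly with an arbitrary translation.

This is clear if $Y$ meets no block. If it meets only one block $X$, at $x$, choose a homothety $h$ that agrees with $\omega$ on $X-x$. Give $Y$ the angular velocity $h(p_x)$.

Suppose that $Y$ meets two blocks $X,X'$, of ratios $\theta,\theta'$, at nodes $x,y$. Possibly $x=y$. Let $\mathcal M'$ be the space of motions of $\mathcal L'$ together with homotheties $h,h'$ that agree with $\omega$ on $X-x$ and $X'-y$, respectively. This space does not depend on the positions in $Y$. It suffices to show that the map

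$$
\mathcal M'\to\mathbb R^3,\qquad (\omega,u,h,h')\mapsto h(p_x)-h'(p_y), \tag{12}
$$

is onto. The typical motion lies in its kernel. By (G1) and (G2), its image contains $\theta\dot p_x-\theta'\dot p_y$ for all variations of the positions in $Y$. These vectors fill $\mathbb R^3$, since $\theta\ne0$, and since $\theta\ne\theta'$ when $x=y$. This proves the claim.

An active link of $\mathcal L$ that lies in $\mathcal L'$ is active in $\mathcal L'$, so it is slack there. If at most one loaded link leaves $Y$, translating $Y$ gives that link any desired gap. The claim then shows that every active link of $\mathcal L$ is slack, a contradiction.

So two loaded links $xa$ and $yb$ leave $Y$, with $x,y\in Y$. Translating $Y$ shows that $S_{xa}=S_{yb}$. Call this space $S$. If $S=\mathbb R^3$, we can satisfy $yb$ by a translation and then correct the gap on $xa$. Again every active link would be slack. Therefore $S\ne\mathbb R^3$.

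**Step 3: for a light class, $a\neq b$ and $S=d^\perp$, where $d=p_a-p_b$.**

If $x=y$, then $a\ne b$ because the graph is simple. If $x\ne y$ and $a=b$, the nonzero vector $\omega_a^*-\omega_x^*$ would be parallel to both $e_{xa}$ and $e_{ya}$. Thus $d\neq0$. Put

$$
U_Y=\{v_y-v_x: v\text{ solves (7) on }\mathcal E[Y]\}.
$$

*Case (1): $x\ne y$.* The two links lie in different blocks, say $xa$ in $X$ and $yb$ in $X'$. Define $\Phi$ on $\mathcal M'\times U_{xa}\times U_{yb}\times U_Y$ by

$$
\Phi=\Big(h(p_x)-h'(p_y),\ \ T_a(p_x)-T_b(p_y)+h(p_x)\times e_{xy}+w_1+w_2+w_3\Big),
$$

where $w_1,w_2,w_3$ are the last three arguments. When the first component vanishes, the second is the gap on $xa$, modulo $U_{xa}$, of a state satisfying all other gap constraints. Every such state arises in this way. Hence

$$
S=\{s:(0,s)\in\operatorname{im}\Phi\},
$$

and $\Phi$ has rank $3+\dim S$. By (G1), this rank is constant near $p$. The typical motion gives an element of $\ker\Phi$.

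Fix $\xi\in\mathbb R^3$, and choose an affine function $\psi$ with $\psi(p_x)=1/\theta$ and $\psi(p_y)=1/\theta'$. Move each $k\in Y$ with velocity $\psi(p_k)\xi$. This deforms $Y$ affinely, and the solutions of (7) transform by the linear part of the deformation. So each $w_j$ can be continued inside its moving subspace with derivative in $\mathbb R\xi$.

Differentiate $\Phi$ at the typical motion. The first component has derivative $\xi-\xi=0$. Since $\omega_a^*-\omega_x^*=\theta e_{xa}$ and $\omega_b^*-\omega_x^*=\theta'e_{yb}$, the second has derivative

$$
e_{xa}\times\xi-e_{yb}\times\xi+\xi\times e_{xy}=d\times\xi
$$

modulo $\mathbb R\xi$. By (G2), $d\times\xi\in S+\mathbb R\xi$ for every $\xi$.

Let $f\ne0$ be orthogonal to $S$. Then $(f\times d)^T\xi=0$ for every $\xi\perp f$. Taking $\xi=f\times d$ gives $f\parallel d$. Thus $S=d^\perp$.

*Case (2): $x=y$.* Suppose for a contradiction that $S\ne d^\perp$. If either of the two links has order 2, name the nodes so that $xb$ does. Move the origin to $p_b$, so that $p_a=d$, and write $z=p_x$. Let $\mathbb F$ be the field generated by the positions outside $Y$.

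If the two links lie in one block, let $\mathcal M''$ be the motion space of $\mathcal L'$. If they lie in two blocks, $xa$ in $X$ and $xb$ in $X'$, let $\mathcal M''$ be the subspace of $\mathcal M'$ where $h=h'$. In both situations, an element of $\mathcal M''$ satisfies

$$
\omega_a-\omega_b=td,\qquad (T_a-T_b)(z)=\tau+t\,d\times z,
$$

for a scalar $t$, where $\tau=(T_a-T_b)(0)$. Define the data of (10) as follows.

- Let $W_0$ be the space of vectors $\tau$ of the elements of $\mathcal M''$ with $t=0$.
- Put $W=W_0+\mathbb Rd$ if both links have order 2, and $W=W_0$ otherwise.
- Put $1\in J$ exactly when $xb$ has order 2.
- Put $2\in J$ exactly when $t$ is not identically zero on $\mathcal M''$. In that case fix $\mu_0\in\mathcal M''$ over $\mathbb F$ with $t=1$, and let $\tau_0$ be its vector $\tau$. Otherwise put $\tau_0=0$.

With these choices,

$$
S(z)=U_{xa}+U_{xb}+\{(T_a-T_b)(z):\text{ elements of }\mathcal M''\}. \tag{13}
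$$

*Case (2.1): one block.* Here $S=S(z)$. The typical motion has $t\ne0$ and satisfies both links. Hence $2\in J$, and $n_2(z)$ already lies in the space (10) formed with $J\setminus\{2\}$. That space is then equal to $S$, which contradicts Lemma 3(a).

*Case (2.2): two blocks.* Consider the map $h-h'$ from $\mathcal M'$ to the four-dimensional space of homotheties. Its image is defined over $\mathbb F$. The typical motion shows that it contains the homothety $\mathrm{id}-z$. So the map is onto.

Choose $\mu(\zeta)\in\mathcal M'$, affine in $\zeta$ and defined over $\mathbb F$, with $h-h'=\mathrm{id}-\zeta$. Let $t(\zeta)$ be the ratio of its homothety $h$, and let $\tau(\zeta)$ be its value of $(T_a-T_b)(0)$. If $2\in J$, subtract $t(\zeta)\mu_0$ so that $t=0$. For $\mu(\zeta)$ we have

$$
\omega_a-\omega_b=t(\zeta)d-\zeta,\qquad (T_a-T_b)(\zeta)=\tau(\zeta)+t(\zeta)\,d\times\zeta=:m(\zeta). \tag{14}
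$$

The kernel of (12) is $\mathcal M''\oplus\mathbb R\mu(z)$. The typical motion has a nonzero component along $\mu(z)$ and satisfies both links. By (13), $m(z)\in S(z)$, and hence $S=S(z)$. Lemma 3(b) now shows that $t$ is constant and

$$
\tau(0)\in\alpha_2\tau_0+W,\qquad \tau(d)\in\alpha_1d+\alpha_2\tau_0+W, \tag{15}
$$

where $\alpha_j=0$ for $j\notin J$.

The pair $ab$ is not a link. Indeed, $\omega_a^*-\omega_b^*=\theta e_{xa}-\theta'e_{xb}$ is not a multiple of $d$, because $\theta\ne\theta'$. Add $ab$ to $\mathcal L'$ as a turning link, of order 2 if $1\in J$ and of order 3 otherwise. We show that this gives a smaller counterexample.

By (14), the motions of $\mathcal L'$ that satisfy the new rotation constraint are those coming from $\mathcal M''+\operatorname{span}\{\mu(0),\mu(d)\}$. Their gap on $ab$ is $-\tau$. By (15), $S_{ab}\subseteq S(d)$. Since $z$ is generic over $\mathbb F$, we have $\dim S(d)\le\dim S(z)\le2$. So $ab$ is not slack.

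On the other hand, $\mu(d)-\mu(0)$ has $\omega_a-\omega_b=-d$ and $\tau\in U_{ab}+W_0$. Subtracting an element of $\mathcal M''$ with $t=0$ makes it a motion of the new linkage. So $ab$ is active. This contradicts minimality and completes Step 3.

**Step 4: if there are $k$ light classes, then $\dim K\ge k+4$.**

For a light class, the spaces $U_{xa}$, $U_{yb}$ and $U_Y$ lie in $S=d^\perp$. By (G1), this remains true when $Y$ is moved by a small Euclidean motion while $a$ and $b$ stay fixed. Therefore

$$
U_{xa}=U_{yb}=U_Y=0. \tag{16}
$$

No loaded link joins two light classes. Otherwise their vectors $d$ would be parallel, so by genericity they would have the same pair $\{a,b\}$. But the pair of the first class meets the second class, and the pair of the second does not.

Index the light classes by $j=1,\dots,k$, and put $\ell_j=x_ja_j$. Let $s$ be the rank of the map

$$
\Pi:\{\text{flows}\}\to\bigoplus_j\mathbb R^3/\mathbb Rd_j,\qquad f\mapsto(f_{\ell_j})_j .
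$$

By (4) and Step 3, every stress lies in $\ker\Pi$. So the pairing $\beta$ has rank at least $s$. Its left kernel contains the constant vectors and $\omega^*$. Hence $\dim K\ge s+4$, and it remains to prove $s\ge k$.

The annihilator $\mathcal Z\subseteq\bigoplus_jd_j^\perp$ of $\operatorname{im}\Pi$ has dimension $2k-s$. Take $(z_j)\in\mathcal Z$. By the duality between flows and potential differences, there is $v\in(\mathbb R^3)^{\mathcal V}$ with $v_{a_j}-v_{x_j}=z_j$ that satisfies (7) on all other links. By (16), $v_{a_j}-v_{b_j}=z_j$.

Along $p+\varepsilon v$, every link of order 2 keeps its direction. So the space of flows does not change. Choose once and for all a stress with $f_{\ell_j}=c_jd_j$ and every $c_j\ne0$, which is possible by (4). By (G1), it extends to a smooth family of stresses with

$$
f_{\ell_j}(\varepsilon)=c_j(\varepsilon)(d_j+\varepsilon z_j).
$$

Its derivative at $0$ is a flow, whose image under $\Pi$ is $(c_jz_j\bmod d_j)_j$. Since $z_j\perp d_j$, this embeds $\mathcal Z$ linearly in $\operatorname{im}\Pi$. Thus $2k-s\le s$, as required.

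Finally, each light class has weight 2 by Step 2, and every other class has weight at least 3. The total weight is therefore at least $3r-k$. By Steps 1 and 4 it is at most $3r-k-2$. This contradiction proves the theorem. ∎

### C. Degrees of Freedom

For a partition $\mathcal P$ of $\mathcal V$, let $\mathcal E_{\mathcal P}$ be the set of links between different parts. Call $\mathcal P$ *admissible* if $\mathcal E_{\mathcal P}$ contains no locked link.

**Theorem 2.** *For a linkage with generic positions in which every turning link is loaded,*

$$
\dim\mathcal M=\max_{\mathcal P\text{ admissible}}\Big[\sum_{Y\in\mathcal P}\big(\varphi(Y)+3\big)-\sum_{\ell\in\mathcal E_{\mathcal P}}(\kappa_\ell+2)\Big], \tag{17}
$$

*where $\varphi(Y)=3|Y|-b(\mathcal E[Y])$ and $b$ is given by (8). This number can be computed in deterministic polynomial time.*

*Proof.* Let $\mathcal P$ be admissible. Let $\mathcal N$ be the space of pairs $(\omega,u)$ such that $\omega$ is constant on each part and (3) holds inside the parts. The substitution $u_i=\omega_i\times p_i+v_i$ turns these constraints into (7). Hence $\dim\mathcal N=\sum_Y(\varphi(Y)+3)$. Each link $\ell\in\mathcal E_{\mathcal P}$ adds two rotation equations and $\kappa_\ell$ gap equations. This proves that $\dim\mathcal M$ is at least the maximum.

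Now let $\mathcal P$ be the partition into classes. Then $\mathcal M\subseteq\mathcal N$, and $\mathcal E_{\mathcal P}$ is the disjoint union of the sets $F_X$. We show that the added equations are independent, applying Theorem 1 to the saturated linkage.

On a block $X$, every element of the saturated space $K$ is a combination of a constant vector and $\omega^*$. So a flow supported on $F_X$ is a stress, and it is zero by Theorem 1 and (4). In particular, there is no nonzero flow on $F_X$ with all $f_{ij}\perp e_{ij}$. By duality, the $2|F_X|$ rotation equations of $F_X$ are independent. They factor through $D_X$. By Lemma 1, all rotation equations of $\mathcal E_{\mathcal P}$ are therefore independent on $\mathcal N$.

Their solution space in $\mathcal N$ contains every state of the saturated linkage that satisfies (3) inside the classes. Every link of $\mathcal E_{\mathcal P}$ is slack, so the remaining gap equations are independent on this space. This proves (17).

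For the computation, let $\gamma(A)$ be the size of a spanning forest of $(\mathcal V,A)$. For sets $A\subseteq\mathcal E$ containing all locked links, put

$$
\rho(A)=3\gamma(A)+b(A)+\sum_{\ell\notin A}(\kappa_\ell+2).
$$

Requiring $\omega$ to be constant on the components of $(\mathcal V,A)$ and counting as above gives $\dim\mathcal M\ge6n-\rho(A)$. Equality holds for $A=\mathcal E\setminus\mathcal E_{\mathcal P}$ with $\mathcal P$ optimal.

The function $\rho$ is submodular, because $\gamma$ and $b$ are rank functions. Formula (8) expresses $b$ as the Dilworth truncation of the submodular function $3\nu-4+\chi$. Given a value oracle for a submodular function, both its minimum and its Dilworth truncation can be computed in polynomial time [13, Chs. 45 and 48]. So $b$, and then $\min\rho$, can be computed in polynomial time. ∎

*Remark 2.* If every link is a hinge, then $\varphi(Y)=3$ for connected $Y$, and (17) becomes

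$$
\dim\mathcal M=\max_{\mathcal P}\big(6|\mathcal P|-5|\mathcal E_{\mathcal P}|\big).
$$

This is the three-dimensional molecular theorem for simple graphs [7], [8].

### D. Network Localizability

We first give the algebraic condition, by the standard argument for generic frameworks [14].

**Lemma 4.** *For a generic anchored network, the solutions near $(p,I)$ form a manifold of dimension $\dim\mathcal M-6$, where $\mathcal M$ is the motion space of its linkage. If $\dim\mathcal M=6$, the entries of every solution are algebraic over $\mathbb Q(p)$.*

*Proof.* Let $\Psi$ send $(p,Q)\in(\mathbb R^3\times O(3))^n$ to the anchor poses, the local bearings at all nodes, and the ranged lengths. Every solution satisfies $\Psi(q,AQ)=\Psi(p,Q)$, for any choice of $Q$. The converse holds near $(p,I)$.

Under velocities $(\omega,u)$, the derivative of $Q_i^Te_{ij}$ is $Q_i^Tg_{ij}$. So both bearings of a link are preserved exactly when $g_{ij}$ and $g_{ji}$ are parallel to $e_{ij}$. Their sum is $(\omega_j-\omega_i)\times e_{ij}$, so this is equivalent to (2) and (3) for a turning link of order 2. Preserving the length as well gives order 3.

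Thus $\ker d\Psi$ consists of the motions that vanish at the anchors, and it has dimension $\dim\mathcal M-6$. By (G1), the constant rank theorem gives the first assertion.

Suppose $\dim\mathcal M=6$, and let $(q,A)$ be a solution. Choose $Q\in SO(3)^n$ generic over $\mathbb Q(p,q,A)$. Since $d\Psi$ is injective, the value $\Psi(p,Q)$ has transcendence degree $6n$. Its preimage $(q,AQ)$ has transcendence degree at most $6n$, so it is algebraic over that value. Hence $(q,A)$ is algebraic over $\mathbb Q(p,Q)$ and, by the choice of $Q$, over $\mathbb Q(p)$. ∎

**Theorem 3.** *Suppose Assumption 1 holds and every node is of type $\mathcal R$, $\mathcal B$ or $\mathcal A$. The following are equivalent.*

1. *The network is locally localizable.*
2. *Only finitely many configurations reproduce the data.*
3. *Every partition $\mathcal P$ of $\mathcal V$ with all anchors in one part satisfies*

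$$
4c(\mathcal P)+5h(\mathcal P)\ \ge\ \sum_{Y\in\mathcal P}\big(\varphi(Y)+3\big)-6, \tag{18}
$$

*where $\varphi$ is computed from (8) in the linkage of the network.*

*These conditions can be decided in deterministic polynomial time. Whether or not they hold, the solutions near $(p,I)$ form a manifold whose dimension is given by (1).*

*Proof.* The dimension statement follows from Theorem 2 and Lemma 4. By Theorem 2, condition 3 says that $\dim\mathcal M=6$, and it can be decided in polynomial time.

If it holds, the set of solutions is countable by Lemma 4. It is also semialgebraic, hence finite. This gives condition 2, which implies condition 1.

If it fails, there are other solutions arbitrarily near $(p,I)$. They have $q\ne p$. Indeed, if $q=p$, then $A_i$ fixes two independent edge vectors at each free node, and $A_i$ near $I$ must equal $I$. So condition 1 fails. ∎

Call a free node *removable* if the network obtained by deleting it satisfies condition 3. This too can be decided in polynomial time. The next proof adapts Tanigawa's vertex-redundancy argument for distance frameworks [15].

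**Theorem 4.** *Suppose the hypotheses and conditions of Theorem 3 hold. Suppose also that every free node is joined to an anchor by a path in which each link has a removable end. Then the network is uniquely localizable.*

*Proof.* Let $(q,A)$ be a solution. By (9), $A_ie_{ij}=A_je_{ij}$ on every edge of $\mathcal G$. Let $v$ be removable, with neighbors $a,b$. Since $A_v$ is orthogonal,

$$
(z-p_a)^TA_a^TA_b(z-p_b)=(z-p_a)^T(z-p_b)
$$

at $z=p_v$. By Lemma 4 applied to the network without $v$, the coefficients are algebraic over the positions of the other nodes. So the equation holds for all $z$. Its quadratic part gives $A_a=A_b$.

Thus all neighbors of $v$ have the same matrix. If $v$ has at least three neighbors, its edges span $\mathbb R^3$, and $A_v$ equals this matrix. If it has two neighbors, we may replace $A_v$ by this matrix without changing (9). In that case neither neighbor is removable, since its deletion would leave $v$ free to spin about one link. So these replacements do not interfere with one another.

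Now $A_i=A_j$ on every link with a removable end. The path hypothesis gives $A_i=I$ for all $i$. By (9), $(0,q-p)$ is a motion that vanishes at the anchors. Hence $q=p$. ∎

### E. Discussions on the Graph Condition

The relation to the closest earlier work is as follows.

(i) Condition (18) needs none of the cliques required in [1], and it is necessary as well as sufficient for generic local localizability. On the other hand, [1] treats five sensor types, allows special positions, and provides a distributed algorithm. Those features are not obtained here.

(ii) Katoh and Tanigawa [7] treat hinges. The added link in Case (2.2) is their splitting-off operation. Their hardest case uses a chain of adjacent nodes of degree two, which the counts need not supply once cylindrical joints are present. Step 4 replaces that argument.

(iii) Counts that separate rotational constraints from the others also occur for body-and-cad frameworks [16] and planar point-line frameworks [17]. Those results do not cover joint axes that are forced to meet at the nodes.

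(iv) If no node has type $\mathcal B$ or $\mathcal A$, the measurements of a connected network in the model of [1] amount locally to distances, possibly up to one common scale. Such networks fall under distance rigidity [4], [5]. The case left open is the one where bearing or angle nodes occur together with nodes that sense no direction.

## V. Examples

The three examples below are computed by hand. Their anchors measure bearings.

*A chain.* Join two anchors by a path through at least one free node, with $c$ unranged and $h$ ranged links. In (17) it suffices to consider connected parts. The one-part partition has value $6+\max\{0,c-3\}$. Any other partition has value at most $2c+h$, with equality when the free nodes are singletons. So the chain is locally localizable exactly when $2c+h\le6$.

For instance, take four free nodes, exactly two of them in $\mathcal R$. The chain is locally localizable if these two are nonadjacent, since $c=1$ and $h=4$. It is not if they are adjacent, since $c=2$ and $h=3$. The placement of the sensors matters, and not only their numbers.

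*A chain of triangles.* Join two anchors by four triangles, consecutive triangles sharing one node, and let all free nodes measure angles. There are 42 unknown pose parameters and 48 equations. Each triangle has one dependency, which still leaves 44. Nevertheless, the one-part partition violates (18), because (8) gives

$$
\varphi(\mathcal V)\ge27-(4\cdot5+3)=4.
$$

The triangles fix all orientations, but one combination of their scales remains free.

*A star.* Join a node of type $\mathcal R$ to three anchors by three paths of length two, with bearing nodes in the middle. Deleting a middle node leaves a chain with $c=h=2$, so each middle node is removable. The deleted node is then fixed by its two links. By Theorem 4, the network is uniquely localizable, although no free node lies in a triangle.

## VI. Conclusion

For generic undirected 3-D networks of relative position, bearing and angle sensors without a common frame, the degrees of freedom are given by one counting formula. Under Assumption 1, the formula decides local localizability in polynomial time for every assignment of these sensors, and it yields a sufficient test for uniqueness. Two questions remain open here: an exact condition for unique localizability of these mixtures, and the extension of the count to networks that also contain distance-only or ratio-only nodes.
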